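\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Obj}{\mathrm{Obj}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Poll}{\textsc{Poll}}
\allowdisplaybreaks

\title{Decentralized Queue Learning under Collisions\\ at Nearly the Centralized Transient Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ queues that must learn to share $K$ servers with unknown, queue-dependent service rates. Simultaneous requests to a server all fail, and a collision looks the same as an ordinary failure. Freund, Lykouris and Weng gave a decentralized algorithm for servers that select the highest bidder, and asked whether decentralized learning is possible under this stricter collision rule.

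We show that it is. Let $\eps$ be the traffic slackness and let $m=\min\{N,K\}$. At every time horizon, our algorithm keeps the time-averaged, arrival-weighted queue length within $O(mK\ln^2(2/\eps)/\eps)$ plus a polynomial term that does not depend on $\eps$. The long-run average is $O(m/\eps)$. The best previous decentralized bound over all horizons grows as $1/\eps^3$ and requires bids. Our queues have no identifiers or shared randomness, and $K$ is the only parameter they know. The guarantees extend to an arbitrary unknown conflict graph. We also prove a lower bound of $\Omega(mK/\eps)$ for the worst horizon that holds even for a central scheduler, so in heavy traffic the upper bound is tight up to the factor $\ln^2(2/\eps)$.
\end{abstract}

\section{Introduction}

This paper concerns queues that have to learn how to share servers without a means of talking to each other. A typical example is a set of radios using a few common channels. The quality of a channel is unknown and differs from radio to radio. Two packets sent on one channel at the same time are both lost, and a sender that gets no acknowledgment cannot tell a collision from a bad channel. Can the radios keep their backlogs as small as a central scheduler could?

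The model, stated in full in Section~\ref{sec:model}, is as follows. Each of $N$ agents owns a queue, and agent $i$ receives a job with probability $\lambda_i$ in each time slot. In each slot an agent may send a request to one of $K$ servers. If agent $i$ is the only one to request server $j$, the request succeeds with probability $\mu_{ij}$. The system has \emph{traffic slackness} $\eps$ if the rates $(1+\eps)\lambda$ can be supplied by sharing time among matchings of agents to servers. With $Q_i(t)$ denoting the length of queue $i$, performance is measured, as in~\cite{FLW22}, by
\[
\Obj(T)=\frac1T\sum_{t=1}^T\sum_{i=1}^N\lambda_i\,\E[Q_i(t)].
\]
We call $\limsup_T\Obj(T)$ the \emph{long-run cost} and $\sup_T\Obj(T)$ the \emph{transient cost}. Only the latter reflects the backlog that builds up while the rates are being learned~\cite{FLW23}.

Earlier decentralized algorithms that work for every $\eps>0$ rely on the server to pick a winner among competing requests. Sentenac, Boursier and Perchet~\cite{SBP21} let it pick the oldest job. They assume symmetric rates, identifiers and shared randomness, and their bound is exponential in $K$. Freund, Lykouris and Weng~\cite{FLW22} remove these assumptions and obtain polynomial bounds by letting the server pick the highest of real-valued bids. Their agents know $\eps$, and their transient cost is $\tilde O(1/\eps^3)$, whereas a central scheduler achieves $\tilde O(1/\eps)$; see \cite[Table~1]{FLW23}. They leave open whether decentralized learning can be achieved under the \emph{collision rule}, by which competing requests all fail \cite[Section~1.2]{FLW22}.

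Two natural approaches do not give a transient cost of order $1/\eps$. Estimating every rate to accuracy $\eps$ before fixing a schedule takes order $1/\eps^2$ slots, and the queues may grow linearly in the meantime. Imitating the centralized algorithm of~\cite{FLW23} requires the current queue lengths, which are private and change at random in every slot.

\subsection{Our Contributions}

We answer the open question affirmatively. Let $m=\min\{N,K\}$ and $\delta=\min_i\max_j\mu_{ij}$. Under the collision rule, our algorithm satisfies
\[
\sup_{T}\Obj(T)=O\Bigl(\frac{mK}{\eps}\ln^2\frac2\eps+mH_0\Bigr),
\qquad
\limsup_{T\to\infty}\Obj(T)=O\Bigl(\frac m\eps\Bigr),
\]
where $H_0=\tilde O(N^4K^4/\delta^2)$ does not depend on $\eps$ (Theorem~\ref{thm:main}). All agents run the same program, and none of them is told $N$, $\eps$ or $\delta$. Bounds of the same form hold when only the neighbors in an unknown graph collide (Theorem~\ref{thm:graph}). Any central scheduler has transient cost $\Omega(mK/\eps)$ and long-run cost $\Omega(m/\eps)$ in the worst case (Theorem~\ref{thm:lower}). The main ideas are the following.

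\paragraph{Upper Bound}
Our starting point is the algorithm of Harada, Ito and Sumita~\cite{HIS25} for bandit max-min fair allocation. It gives each agent a multiplicative weight and picks the allocation with the largest weighted upper confidence bound (UCB). It then updates the weights with the \emph{UCBs}, in place of the realized values. Fairness with respect to the UCBs follows from a deterministic potential argument, and the estimation error is paid separately for each agent.

We use a consequence of this design: between two updates of the UCBs, the algorithm needs no observations. If the UCBs are common knowledge, so are the weights, the schedule and the sample counts. Agents can therefore run identical copies of the scheduler without revealing a queue length. They communicate only when a sample count doubles, which is rare enough to be done by deliberate collisions.

Three additions are needed. First, a queue needs enough service on every time interval, so we replace cumulative utilities by debts that are reflected at zero. Second, the debts must include a safety margin of order $\eps$, which we tune by a test on the maximum weight. Third, the agents must communicate without knowing how much repetition is enough. We give the $q$-th message of an epoch a share proportional to $1/q$ of a fixed budget of slots.

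\paragraph{Lower Bound}
Each agent has one hidden server that is slightly better than the others, and no other server can keep up with its arrivals. Finding that server takes order $K/\eps^2$ slots, during which the queue grows at a rate of order $\eps$. The proof uses the change of measure of~\cite{ACFS02}, averaged over hidden matchings as in~\cite{HIS25}. The case of one queue is due to~\cite{FLW23}.

\subsection{Relation to Multi-Player Bandits}

The collision rule comes from multi-player bandits, and we borrow several tools from that area. Boursier and Perchet~\cite{BP19} send bits by deliberate collisions. Methods for players that cannot sense collisions appear in~\cite{BP19,LM22,SXSY20,HCT22}, and Shi et al.~\cite{SXSY21} exchange statistics only when a count doubles. Our problem differs in two respects.

The first is the target. Those algorithms converge to a single matching, even when the objective is max-min fairness~\cite{BBLB20}. A queueing system may be unstable under every single matching, and it may have more agents than servers. The agents have to agree on a sequence of matchings.

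The second is the timing of service. Regret counts the total amount of lost service, whereas a queue is sensitive to the shortfall on each interval. A schedule with the correct long-run frequencies can still have unbounded average queue length.

\subsection{Other Related Work}

The allocation rule of~\cite{HIS25} builds on~\cite{DJSW11,KS22}, and multiplicative updates driven by confidence bounds also occur in bandits with knapsacks~\cite{BKS18}. Scheduling by maximum weight goes back to~\cite{TE92}. For known rates, weights computed from counters in place of real queues are a standard device; see, e.g.,~\cite{BSS09}.

Centralized learning of service rates is studied in~\cite{KSJS21,FLW23}, and with contexts in~\cite{BL26}. We take from~\cite{FLW23} the idea of bounding short horizons by the learning error and long horizons by its square. That paper uses additive slackness and unweighted queue lengths, so our comparison with it concerns only the dependence on $\eps$. The decentralized algorithm of~\cite{SSM19} uses greedy matchings and does not cover the whole capacity region. Selfish no-regret queues are studied in~\cite{GT23,PT26}.

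For general conflict graphs, distributed throughput-optimal algorithms are known when transmitters can sense their neighbors~\cite{JW10,SST11}. Their queue lengths can be exponential in the size of the network; see the discussion in~\cite{FLW22}.

\section{Model}\label{sec:model}

We use the model of~\cite{FLW22} with the collision rule in place of bidding. There are agents $i\in[N]$ and servers $j\in[K]$, with unknown rates $\lambda_i,\mu_{ij}\in[0,1]$. In each slot $t=1,2,\dots$, every agent requests one server or stays silent. A request is \emph{clear} if no other agent requests the same server. A clear request of agent $i$ to server $j$ succeeds with probability $\mu_{ij}$, independently of everything else, and all other requests fail.

Let $S_i(t)\in\{0,1\}$ indicate a success of agent $i$, and let the arrivals $A_i(t)$ be independent Bernoulli variables with mean $\lambda_i$. Writing $x^+=\max\{x,0\}$, the queues follow
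\[
Q_i(1)=0,\qquad Q_i(t+1)=\bigl(Q_i(t)+A_i(t)-S_i(t)\bigr)^+ .
\]
As in~\cite{FLW22}, an agent with an empty queue may send a null request and observe its outcome. At the end of slot $t$, agent $i$ observes $A_i(t)$ and $S_i(t)$ and nothing else. The agents know the list of servers and the index $t$, and they have private random bits.

Let $\cA\subseteq\{0,1\}^{N\times K}$ be the set of matchings, that is, the matrices with at most one $1$ in each row and each column. The capacity of the system is described by the max-min program
\begin{equation}\label{eq:LP}
\max\Bigl\{\rho\;:\;x\in\operatorname{conv}(\cA),\ \ \sum_{j}\mu_{ij}x_{ij}\ge\rho\lambda_i\ \text{ for all } i\in[N]\Bigr\}.
\tag{LP}
\end{equation}
The system has traffic slackness $\eps\in(0,1]$ if $\rho=1+\eps$ is feasible in~\eqref{eq:LP}. We use two consequences. One is $\sum_i\lambda_i\le m$, since a matching has at most $m=\min\{N,K\}$ edges. The other is
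\begin{equation}\label{eq:slack}
\max_{a\in\cA}\sum_{i,j}w_i\mu_{ij}a_{ij}\ge(1+\eps)\sum_iw_i\lambda_i
\qquad\text{for all } w\in\mathbb{R}_{\ge0}^N.
\end{equation}
We assume that $\delta=\min_i\max_j\mu_{ij}$ is positive. This is automatic if every $\lambda_i$ is positive. All constants hidden in $O(\cdot)$ are absolute.

\section{Algorithm}\label{sec:algorithm}

The agents are silent in slots $1$, $2$ and $3$. For $h=2,3,\dots$, \emph{epoch} $h$ consists of the $H=2^h$ slots $H,\dots,2H-1$. Each epoch starts afresh, so a misunderstanding among the agents ends with the epoch. We describe one epoch.

\paragraph{Confidence bounds}
Let $\beta=4h$. For $x\in[0,1]$ and an integer $\nu\ge1$, define the closed set
\[
I(x,\nu)=\Bigl\{p\in[0,1]\;:\;|x-p|\le\sqrt{2\beta p/\nu}+\beta/\nu\Bigr\}.
\]

\begin{lemma}\label{lem:conf}
If $x$ is the average of $\nu$ independent Bernoulli variables with mean $p$, then $p\in I(x,\nu)$ with probability at least $1-2e^{-\beta}$. Moreover, if $p\le p'$ both lie in $I(x,\nu)$, then for every $\kappa\in(0,1]$,
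\[
\text{\rm(i)}\ \ p'\le2p+\frac{12\beta}{\nu},\qquad
\text{\rm(ii)}\ \ p'-p\le4\sqrt{\frac{\beta p}{\nu}}+\frac{12\beta}{\nu},\qquad
\text{\rm(iii)}\ \ p'-p\le\kappa p'+\frac{4\beta}{\kappa\nu}.
\]
\end{lemma}
\begin{proof}
The first statement follows from Bernstein's inequality. For the others, the triangle inequality gives
\begin{equation}\label{eq:width}
p'-p\le2\sqrt{2\beta p'/\nu}+2\beta/\nu .
\end{equation}
We have $2\sqrt{2\beta p'/\nu}\le\kappa p'+2\beta/(\kappa\nu)$. This yields (iii), and with $\kappa=1/2$ it yields (i). Substituting (i) into~\eqref{eq:width} gives (ii), because $2\sqrt{24}+2\le12$.
\end{proof}

\paragraph{Communication}
All messages use one routine, \Poll, which is meant to return the logical OR of one input bit per agent. The $q$-th call of the epoch uses
\[
R_q=\bigl\lfloor\sqrt H/(Kh^2q)\bigr\rfloor
\]
slots for each pair $(j,k)\in[K]\times[h]$, in a fixed order. In each of these slots, an agent with input $1$ requests server $j$. An agent with input $0$ requests server $j$ with probability $2^{-k}$ and is otherwise silent. An agent outputs $0$ if its input is $0$ and at least one of its requests succeeded. Otherwise it outputs $1$. Sweeping over geometric probabilities is a classical way of handling an unknown number of contenders~\cite{BGI92}.

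We refer to the slots used by \Poll\ as \emph{control slots}. An epoch has at most
\begin{equation}\label{eq:budget}
\sum_{q\le\sqrt H}KhR_q\le\frac{\sqrt H}{h}\Bigl(1+\frac{h\ln2}{2}\Bigr)\le\sqrt H
\end{equation}
of them. Two further routines are built from \Poll.
\begin{itemize}
\item \emph{Ranking.} Every agent draws a uniform string of $4h$ bits. The agents call \Poll\ to ask whether anyone is still unranked, and they stop if nobody is. Otherwise the unranked agents become candidates. For each of the $4h$ positions in turn, the candidates input their bit and the other agents input $0$. If the output is $1$, the candidates whose bit is $0$ withdraw. The surviving candidate takes the next rank, and the procedure repeats.
\item \emph{Broadcast.} An agent of a given rank announces an integer in $\{0,\dots,H\}$ bit by bit in $h+1$ calls, while the other agents input $0$.
\end{itemize}
If the strings are distinct and every call is correct, ranking numbers the agents $1,\dots,N$ and tells all of them $N$.

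\paragraph{Scheduling}
Algorithm~\ref{alg:main} gives the whole epoch. Each agent keeps its own copy of all variables and breaks ties by the same deterministic rule. The \emph{debt} $Z_i$ grows by an underestimate $\ell_i$ of $\lambda_i$, enlarged by a margin $\theta$. It falls by the UCB $c_i$ of the service that agent $i$ is offered, whether or not the request succeeds. No step reads a queue length.

An agent abandons whatever it is doing when the epoch ends. If it reaches a call with $R_q=0$, or an instruction that is undefined because of an earlier error, it stays silent until then. The work per slot is dominated by one maximum-weight bipartite matching.

\begin{algorithm}[tb]
\caption{Epoch $h$, of length $H=2^h$, as run by every agent}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Run the ranking routine and name the agents by their ranks.
\STATE Each agent $i$ in turn broadcasts the number $b_i$ of its arrivals in slots $H/2,\dots,H-1$.
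\STATE Let $\ell_i$ be $\min I(2b_i/H,H/2)$, rounded down to a multiple of $1/H$.
\STATE Set $\theta\leftarrow1/8$, and set $Z_i\leftarrow0$, $n_{ij}\leftarrow0$, $\bar\mu_{ij}\leftarrow1$ for all $i,j$.
\LOOP
\STATE Let $w_i=e^{\theta Z_i}-1$. Choose $a\in\cA$ maximizing $\sum_{i,j}w_i\bar\mu_{ij}a_{ij}$, and let $c_i=\sum_j\bar\mu_{ij}a_{ij}$.
\STATE If $\sum_iw_ic_i<(1+6\theta)\sum_iw_i\ell_i$, set $\theta\leftarrow\theta/2$ and set $Z_i\leftarrow0$ for all $i$.\label{line:test}
\STATE \emph{Data slot:} agent $i$ requests the server $j$ with $a_{ij}=1$, if there is one.
\STATE Set $Z_i\leftarrow\bigl(Z_i+(1+\theta)\ell_i-c_i\bigr)^+$ for all $i$.\label{line:update}
\FOR{each $(i,j)$ with $a_{ij}=1$, in increasing order of $i$}
\STATE Set $n_{ij}\leftarrow n_{ij}+1$.
\STATE If $n_{ij}\in\{1,2,4,\dots\}$, agent $i$ broadcasts the number $b$ of its successes at server $j$ in the data slots of this epoch, and all agents set $\bar\mu_{ij}\leftarrow\max I(b/n_{ij},n_{ij})$.
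\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Queue Length Analysis}\label{sec:analysis}

Let $H_0$ be the smallest power of two such that every $H=2^h\ge H_0$ satisfies
\begin{equation}\label{eq:H0}
\sqrt H\ge100\,N^2K^2h^5/\delta .
\end{equation}
Then $H_0=O\bigl(N^4K^4\delta^{-2}\ln^{10}(2NK/\delta)\bigr)$. This section proves the following theorem.

\begin{theorem}\label{thm:main}
Suppose that the system has traffic slackness $\eps$ and that all agents run Algorithm~\ref{alg:main}. Let $D_T=K\ln^2(2T)/\eps+H_0$. Then for every $T\ge1$,
\begin{equation}\label{eq:main}
\Obj(T)=O\Bigl(\frac m\eps+\min\Bigl\{mD_T,\ \frac{ND_T^2}{\eps T}\Bigr\}\Bigr).
\end{equation}
In particular,
\[
\sup_{T}\Obj(T)=O\Bigl(\frac{mK}{\eps}\ln^2\frac2\eps+mH_0\Bigr)
\qquad\text{and}\qquad
\limsup_{T\to\infty}\Obj(T)=O\Bigl(\frac m\eps\Bigr).
\]
\end{theorem}

Call an epoch \emph{good} if $H\ge H_0$, the random strings are distinct, every completed call to \Poll\ returns the correct value to every agent, and every set $I(\cdot,\cdot)$ used by the algorithm contains the rate that it estimates. In a good epoch all copies of the variables agree, all requests in data slots are clear, and
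\begin{equation}\label{eq:optimism}
\ell_i\le\lambda_i,\qquad \bar\mu_{ij}\ge\mu_{ij}.
\end{equation}

\begin{lemma}\label{lem:good}
An epoch of length $H\ge H_0$ is good with probability at least $1-4H^{-3}$.
\end{lemma}
\begin{proof}
Two of the strings coincide with probability at most $N^2H^{-4}\le H^{-3}$. Suppose that they are distinct. Up to the first incorrect call the agents stay synchronized, and the number of calls is at most
\[
N(4h+1)+1+N(h+1)+NK(h+1)^2\le4NKh^2,
\]
where we used $h\ge4$. For $q\le4NKh^2$, inequality~\eqref{eq:H0} gives $R_q\ge24Nh/\delta$.

Consider one of these calls, conditioned on the past. If some agent has input $1$, then every request of an agent with input $0$ collides, and all outputs are $1$. If all inputs are $0$, fix an agent $i$, a server $j$ with $\mu_{ij}\ge\delta$, and $k\in[h]$ with $N\le2^k\le2N$. In each of the $R_q$ slots for $(j,k)$, independently, agent $i$ succeeds with probability at least
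\[
2^{-k}(1-2^{-k})^{N-1}\delta\ge\frac{\delta}{6N}.
\]
The call is therefore incorrect with probability at most $Ne^{-4h}\le NH^{-4}$. Summing over the position of the first incorrect call gives at most $4N^2Kh^2H^{-4}\le H^{-3}$.

For each pair $(i,j)$, draw an i.i.d.\ Bernoulli sequence with mean $\mu_{ij}$ in advance, and use its terms for the successive clear requests that $i$ sends to $j$ in data slots of the epoch. This does not change the law of the process. We apply Lemma~\ref{lem:conf} to the prefixes of lengths $1,2,4,\dots,H$ of these sequences and to the $N$ arrival counts. The total failure probability is at most $2\bigl(NK(h+1)+N\bigr)e^{-4h}\le2H^{-3}$.
\end{proof}

Next we bound the debts. The argument adapts the potential analysis of~\cite{HIS25} and is deterministic once the epoch is good. A \emph{phase} is a maximal part of the epoch in which $\theta$ is constant.

\begin{lemma}\label{lem:debt}
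In a good epoch the following hold.
\begin{enumerate}
\item[\rm(a)] $\theta\ge\eps/12$ at all times.
\item[\rm(b)] $Z_i\le2h/\theta$ for all $i$ at all times.
\item[\rm(c)] The sum of $\sum_i\ell_iZ_i$ over the data slots is at most $36mH/\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:slack}, \eqref{eq:optimism} and the choice of $a$, we have $\sum_iw_ic_i\ge(1+\eps)\sum_iw_i\ell_i$. Hence $\theta$ is halved only when $\theta>\eps/6$. Its initial value is at least $\eps/12$, and (a) follows.

Fix a data slot. Let $\theta$, $Z_i$ and $w_i=e^{\theta Z_i}-1$ refer to the state after line~\ref{line:test}. Then
\begin{equation}\label{eq:test}
\sum_iw_ic_i\ge(1+6\theta)\sum_iw_i\ell_i ,
\end{equation}
since either no reset took place or all $w_i$ are now zero. Define
\[
\psi(y)=e^y-1-y,\qquad \Phi=\sum_i\psi(\theta Z_i).
\]
We have $\psi(y^+)\le\psi(y)$ for all $y$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we also have
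\[
\psi(y+z)\le\psi(y)+(e^y-1)z+e^yz^2\qquad(|z|\le1).
\]
We apply this with $z=\theta\bigl((1+\theta)\ell_i-c_i\bigr)$, which satisfies $|z|\le1$ and $z^2\le\theta^2(2\ell_i+c_i)$. The value $\Phi'$ after line~\ref{line:update} then obeys
\begin{align}
\Phi'-\Phi
&\le\theta\sum_iw_i\bigl((1+3\theta)\ell_i-(1-\theta)c_i\bigr)+\theta^2\sum_i(2\ell_i+c_i)\notag\\
&\le\theta^2\Bigl(3m-\sum_iw_i\ell_i\Bigr).\label{eq:drift}
\end{align}
The last step uses~\eqref{eq:test}, the inequality $(1-\theta)(1+6\theta)\ge1+4\theta$, and $\sum_i\ell_i\le m$, $\sum_ic_i\le m$.

If $\ell_i=0$, then $Z_i$ stays zero. Otherwise $\ell_i\ge1/H$. As $w_i\ge\psi(\theta Z_i)$, it follows that $\sum_iw_i\ell_i\ge\Phi/H$, and so $\Phi'\le(1-\theta^2/H)\Phi+3m\theta^2$. Every phase starts with $\Phi=0$, so $\Phi\le3mH$ by induction. Since $\psi(y)\ge e^y/2$ for $y\ge2$, we get $\theta Z_i\le\max\{2,\ln(6mH)\}\le2h$. This proves (b).

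Finally, summing~\eqref{eq:drift} over a phase shows that the average of $\sum_iw_i\ell_i$ over its data slots is at most $3m$. Together with $w_i\ge\theta Z_i\ge\eps Z_i/12$, this gives (c).
\end{proof}

We now relate the real queues to the debts. From here on let $\kappa=\eps/72$. In a good epoch, Lemma~\ref{lem:conf}(i) and (iii) with $\nu=H/2$, together with the rounding, give
\begin{equation}\label{eq:arrival}
\lambda_i\le2\ell_i+\frac{26\beta}{H},\qquad
\ell_i\ge(1-\kappa)\lambda_i-\frac{9\beta}{\kappa H}.
\end{equation}

Let $s_i(t)$ be the expectation of $S_i(t)$ given the past and all requests of slot $t$. The clear requests form a matching, so $\sum_is_i(t)\le m$ in every slot. Let $Z_i(t)$ be the debt held during slot $t$. We take it to be zero outside good epochs and before its initialization. Let $d_i(t)\ge0$ be the amount of this debt that is erased between slots $t$ and $t+1$, either by line~\ref{line:test} or by the end of an epoch. Define the \emph{loss}
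\[
g_i(t)=d_i(t)+
\begin{cases}
\dfrac{10\beta}{\kappa H}+\bigl(c_i-(1+\kappa)s_i(t)\bigr)^+&\text{if $t$ is a data slot of a good epoch,}\\[2mm]
2\lambda_i&\text{otherwise.}
\end{cases}
\]
Two auxiliary queues, started at $W_i(1)=V_i(1)=0$, collect the noise and the loss:
\begin{align*}
W_i(t+1)&=\bigl(W_i(t)+A_i(t)-\lambda_i-S_i(t)+s_i(t)-\kappa\lambda_i\bigr)^+,\\
V_i(t+1)&=\bigl(V_i(t)+g_i(t)-\kappa\lambda_i\bigr)^+ .
\end{align*}
Whether an epoch is good depends on its future. This causes no difficulty, because we treat $Z_i$ and $V_i$ path by path and take conditional expectations only for $W_i$.

\begin{lemma}\label{lem:split}
On every sample path, $Q_i(t)\le W_i(t)+Z_i(t)+V_i(t)$ for all $i$ and $t$.
\end{lemma}
\begin{proof}
Let $P(t)=W_i(t)+Z_i(t)/(1+\kappa)+V_i(t)$, which is nonnegative. By induction it suffices to show $P(t+1)-P(t)\ge A_i(t)-S_i(t)$. By the definitions of $W_i$ and $V_i$, this follows from
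\begin{equation}\label{eq:need}
\frac{Z_i(t+1)-Z_i(t)}{1+\kappa}+g_i(t)\ge(1+2\kappa)\lambda_i-s_i(t).
\end{equation}
If $t$ is not a data slot of a good epoch, then $Z_i(t+1)-Z_i(t)=-d_i(t)$, and the left side of~\eqref{eq:need} is at least $2\lambda_i$.

Otherwise $\theta\ge6\kappa$ by Lemma~\ref{lem:debt}(a), so $Z_i(t+1)-Z_i(t)\ge(1+6\kappa)\ell_i-c_i-d_i(t)$. From~\eqref{eq:arrival} and $(1+6\kappa)(1-\kappa)\ge(1+\kappa)(1+2\kappa)$ we obtain
\[
\frac{(1+6\kappa)\ell_i}{1+\kappa}\ge(1+2\kappa)\lambda_i-\frac{10\beta}{\kappa H}.
\]
Also $c_i/(1+\kappa)\le s_i(t)+\bigl(c_i-(1+\kappa)s_i(t)\bigr)^+$. These three inequalities give~\eqref{eq:need}.
\end{proof}

The next lemma charges each agent only for estimating its own rates. This is why the leading term of the loss contains $K$ and not $NK$.

\begin{lemma}\label{lem:loss}
The sum of $g_i(t)$ over a good epoch is $O\bigl(Kh/\eps+(\lambda_i+1/N)\sqrt H\bigr)$.
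\end{lemma}
\begin{proof}
By~\eqref{eq:budget}, the terms $2\lambda_i$ add up to at most $2\lambda_i\sqrt H$. The terms $10\beta/(\kappa H)$ add up to at most $10\beta/\kappa$. Debt is erased at most once per phase, and $\theta$ halves from one phase to the next. So Lemma~\ref{lem:debt}(a) and (b) give $\sum_td_i(t)\le48h/\eps$.

It remains to sum $\bigl(c_i-(1+\kappa)s_i(t)\bigr)^+$, which is zero when $i$ is unmatched. Fix a server $j$ and put $p=\mu_{ij}$. The first data slot that uses $(i,j)$ contributes at most $1$. For $\nu\in\{1,2,4,\dots,H\}$, the UCB computed from $\nu$ samples is in force during at most $\nu$ data slots that use $(i,j)$. By Lemma~\ref{lem:conf}(ii), these slots together contribute at most
\[
12\beta+\bigl(4\sqrt{\beta p\nu}-\kappa p\nu\bigr)^+ .
\]
The second term is positive only if $4\sqrt{\beta p\nu}<16\beta/\kappa$. The numbers $4\sqrt{\beta p\nu}$ form a geometric sequence with ratio $\sqrt2$, so the second terms add up to at most $55\beta/\kappa$. The total over all servers is at most
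\[
K\bigl(1+12\beta(h+1)+55\beta/\kappa\bigr)=O(Kh^2+Kh/\eps),
\]
and $Kh^2\le\sqrt H/N$ by~\eqref{eq:H0}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound the three terms of Lemma~\ref{lem:split} in turn. Note that the epochs that begin by slot $T$ have total length less than $2T$.

\emph{Noise.} Given the past and the requests of slot $t$, the increment in the definition of $W_i$ has mean $-\kappa\lambda_i$ and variance at most $\lambda_i+s_i(t)$. Therefore
\[
\E[W_i(t+1)^2]\le\E[W_i(t)^2]-2\kappa\lambda_i\E[W_i(t)]+2\lambda_i+\E[s_i(t)].
\]
Summing over $i$ and $t\le T$ gives
\begin{equation}\label{eq:W}
\frac1T\sum_{t\le T}\sum_i\lambda_i\E[W_i(t)]\le\frac{3m}{2\kappa}.
\end{equation}

\emph{Debt.} In a good epoch, $Z_i(t)\le24h/\eps$ by Lemma~\ref{lem:debt}(a) and (b). We use~\eqref{eq:arrival} and Lemma~\ref{lem:debt}(c) for the data slots, and~\eqref{eq:budget} for the control slots. The sum of $\sum_i\lambda_iZ_i(t)$ over the epoch is then at most
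\[
\frac{72mH}{\eps}+\bigl(26\beta N+m\sqrt H\bigr)\frac{24h}{\eps}=O\Bigl(\frac{mH}{\eps}\Bigr),
\]
where the last step uses~\eqref{eq:H0}. Hence, on every sample path,
\begin{equation}\label{eq:Z}
\frac1T\sum_{t\le T}\sum_i\lambda_iZ_i(t)=O\Bigl(\frac m\eps\Bigr).
\end{equation}

\emph{Loss.} Let $G_i=\sum_{t\le T}g_i(t)$, so that $V_i(t)\le G_i$ for $t\le T$. The increment $V_i(t+1)-V_i(t)$ equals $g_i(t)-\kappa\lambda_i$ if $V_i(t+1)>0$, and it is nonpositive otherwise. Since $V_i(T)\ge0$, it follows that $\kappa\lambda_i\,|\{t\le T:V_i(t)>0\}|\le G_i$. Thus
\[
\lambda_i\sum_{t\le T}V_i(t)\le f_i(G_i),\qquad\text{where } f_i(x)=\min\{\lambda_iTx,\ x^2/\kappa\}.
\]
Let $B$ be the total length of all epochs with $H\ge H_0$ that are not good. By Lemma~\ref{lem:good} and Minkowski's inequality, $\sqrt{\E[B^2]}\le\sum_h2^h\cdot2\cdot2^{-3h/2}=O(1)$. These epochs contribute at most $2\lambda_iB$ to $G_i$, and the slots before $H_0$ contribute at most $2H_0$. Summing Lemma~\ref{lem:loss} over the good epochs, we get
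\[
G_i=O\bigl(D_T+(\lambda_i+1/N)(\sqrt T+B)\bigr).
\]
The function $f_i$ is nondecreasing and satisfies $f_i(Cx)\le C^2f_i(x)$ for $C\ge1$. In particular $f_i(x+y)\le4f_i(x)+4f_i(y)$. Using $\sum_i(\lambda_i+1/N)^2\le4m$ and $\E[(\sqrt T+B)^2]=O(T)$, we conclude that
\begin{equation}\label{eq:V}
\frac1T\sum_{t\le T}\sum_i\lambda_i\E[V_i(t)]
=O\Bigl(\min\Bigl\{mD_T,\frac{ND_T^2}{\eps T}\Bigr\}+\frac m\eps\Bigr).
\end{equation}

Adding \eqref{eq:W}, \eqref{eq:Z} and \eqref{eq:V} proves~\eqref{eq:main}. The bound on the long-run cost follows by letting $T\to\infty$.

For the transient cost, note that $N,K\le H_0^{1/4}$. If $T\ge(H_0/\eps)^4$, then $ND_T^2/(\eps T)=O(1)$. For smaller $T$ we have $D_T=O\bigl(K\ln^2(H_0/\eps)/\eps+H_0\bigr)$. If $1/\eps\ge\sqrt{H_0}$, the logarithm here is at most $3\ln(1/\eps)$. Otherwise the first term is $O(H_0^{3/4}\ln^2H_0)=O(H_0)$. In both cases $D_T=O\bigl(K\ln^2(2/\eps)/\eps+H_0\bigr)$, as required.
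\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds under the highest-bid rule of~\cite{FLW22}. Agents with input $1$ in \Poll\ bid $2$, and all other requests bid $1$. Then the proof of Lemma~\ref{lem:good} is unchanged, and $\sum_is_i(t)\le m$ still holds because the selected requests form a matching.
\end{remark}

\subsection{Extension to Unknown Conflict Graphs}

Let $\Gamma$ be an undirected graph on the agents, which they do not know. A request of agent $i$ is now clear if no neighbor of $i$ requests the same server. Let $\cA$ be the set of assignments of at most one server to each agent in which no two neighbors share a server. Define slackness by~\eqref{eq:LP} with this $\cA$, and let $m$ be the largest number of requests in a member of $\cA$. The complete graph gives the model of Section~\ref{sec:model}. The case $K=1$ is single-hop wireless scheduling with unknown link rates, in which a transmitter sees only its own acknowledgments.

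\begin{theorem}\label{thm:graph}
There is a decentralized algorithm, with $K$ as its only parameter, that satisfies all bounds of Theorem~\ref{thm:main} for every conflict graph. Here $H_0$ is the smallest power of two such that every $H=2^h\ge H_0$ satisfies $H^{3/8}\ge150\,N^3K^2h^5/\delta$.
\end{theorem}
\begin{proof}
Different components of $\Gamma$ do not interact, and $\Obj$, $m$ and $N$ are additive over components. So we may assume that $\Gamma$ is connected.

A correct call to \Poll\ now returns to each agent the OR over its closed neighborhood. Replace each call in the ranking and broadcast routines by $L=\lfloor H^{1/8}\rfloor$ consecutive calls, each taking the previous outputs as inputs. For $H\ge H_0$ we have $L\ge N$, so this computes the OR over all agents.

After ranking, the agents learn $\Gamma$ as follows. For each $i$ they make a single call in which only agent $i$ has input $1$. This tells every other agent whether it is adjacent to $i$. Each agent then broadcasts its $N$ adjacency bits. Now $\cA$ is common knowledge, and the rest of Algorithm~\ref{alg:main} runs as written.

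Up to the first error, the number of calls is at most $L(4NKh^2+N^2)+N\le6N^2Kh^2L$. For $H\ge H_0$, each of them has $R_q\ge24Nh/\delta$. An agent with an input $1$ in its closed neighborhood always outputs $1$. Any other agent has at most $N-1$ neighbors, all with input $0$, so it errs with probability at most $e^{-4h}$ as before. Since $6N^3Kh^2L\le H$, Lemma~\ref{lem:good} remains valid.

Beyond Lemma~\ref{lem:good}, the analysis used the structure of the system only through \eqref{eq:slack}, \eqref{eq:budget}, \eqref{eq:H0}, and the bound $m$ on $\sum_i\lambda_i$, $\sum_ic_i$ and $\sum_is_i(t)$. All of these still hold.
\end{proof}

For a general graph, choosing $a$ is a maximum-weight independent set problem, so this version of the algorithm does not run in polynomial time. Under a standard hardness assumption, even a central scheduler cannot combine polynomial time with polynomial queue lengths in such networks~\cite{STT11}.

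\section{Lower Bound}

A \emph{central scheduler} sees all past arrivals and outcomes, and chooses a matching in each slot, possibly at random. It may know $N$, $K$, $\eps$ and $\lambda$. It can simulate any decentralized algorithm under the collision rule or the highest-bid rule.

\begin{theorem}\label{thm:lower}
Let $N\ge1$, $K\ge16$ and $0<\eps\le1/8$. For every central scheduler, there is a system with traffic slackness $\eps$ and $\delta\ge1/2$ on which
\[
\sup_T\Obj(T)\ge\frac{mK}{3\cdot2^{14}\,\eps}.
\]
There is also such a system on which $\liminf_{T\to\infty}\Obj(T)\ge m/(5\eps)$.
\end{theorem}
\begin{proof}
Let $r=\min\{N,\lfloor K/2\rfloor\}\ge m/3$ and $\Delta=2\eps$. Set $\lambda_i=(1+\Delta)/2$ for $i\le r$ and $\lambda_i=0$ for $i>r$. For an injection $\alpha\colon[r]\to[K]$, instance $\alpha$ has $\mu_{i\alpha(i)}=1/2+\Delta$ for $i\le r$, and all its other service rates are $1/2$. The matching $\alpha$ shows that it has slackness $\eps$. Let instance $\alpha-i$ be obtained from it by lowering $\mu_{i\alpha(i)}$ to $1/2$.

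Fix $i\le r$ and an integer $t\le K/(256\Delta^2)$. Let $X$ be the number of slots up to $t$ in which $i$ is matched to $\alpha(i)$. A queue length is at least the number of arrivals minus the number of successes, so
\begin{equation}\label{eq:lowerQ}
\E_\alpha[Q_i(t+1)]\ge\Delta\bigl(t/2-\E_\alpha[X]\bigr).
\end{equation}
By the chain rule, the Kullback--Leibler divergence of the law of the first $t$ slots under $\alpha-i$ from their law under $\alpha$ is
\[
-\tfrac12\ln(1-4\Delta^2)\,\E_{\alpha-i}[X]\le4\Delta^2\,\E_{\alpha-i}[X].
\]
Since $0\le X\le t$, Pinsker's inequality gives
\[
\E_\alpha[X]\le\E_{\alpha-i}[X]+t\sqrt{2\Delta^2\,\E_{\alpha-i}[X]}.
\]

Now draw $\alpha$ uniformly. Given the other values of $\alpha$, the server $\alpha(i)$ is uniform on at least $K/2$ servers, and instance $\alpha-i$ does not depend on it. So the average of $\E_{\alpha-i}[X]$ is at most $2t/K$. By Jensen's inequality, the average of $\E_\alpha[X]$ is at most
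\[
t\bigl(2/K+2\Delta\sqrt{t/K}\bigr)\le t/4 .
\]
By~\eqref{eq:lowerQ}, the average of $\E_\alpha[Q_i(t+1)]$ is at least $\Delta t/4$.

Take $T=\lfloor K/(256\Delta^2)\rfloor+1$. Since $K/(256\Delta^2)\ge1$, we have $T-1\ge K/(512\Delta^2)$. The average of $\Obj(T)$ over $\alpha$ is therefore at least
\[
\frac r2\cdot\frac1T\sum_{t=0}^{T-1}\frac{\Delta t}{4}=\frac{r\Delta(T-1)}{16}\ge\frac{rK}{2^{14}\eps},
\]
and some $\alpha$ attains at least the average.

For the second statement, give $m$ agents the arrival rate $1/2$ and the others the rate $0$, and let all service rates be $(1+\eps)/2$. Each of the $m$ queues stochastically dominates a queue that is matched in every slot. That queue is a birth--death chain which moves up with probability $(1-\eps)/4$ and down with probability $(1+\eps)/4$. Started from zero, its mean increases to the stationary mean $(1-\eps)/(2\eps)$. Hence $\liminf_T\Obj(T)\ge m(1-\eps)/(4\eps)\ge m/(5\eps)$.
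\end{proof}

\section{Conclusion and Discussion}

Decentralized learning in asymmetric bipartite queueing systems is possible under the collision rule, without collision sensing and without knowledge of $N$, $\eps$ or $\delta$. The long-run cost of our algorithm is optimal up to a constant in the worst case. When $\eps\le K/H_0$, its transient cost is within a factor $O(\ln^2(2/\eps))$ of the best worst-case guarantee of a central scheduler.

Several questions remain. The term $H_0$ is large and we have not tried to optimize it, so the transient bound is not tight at moderate load. We do not know whether the logarithmic factor or the dependence on $\delta$ is necessary. The protocol also relies on a common slot counter and on null requests, both of which are available in the model of~\cite{FLW22}. Without null requests the sample counts would no longer be common knowledge, and a different way of timing the updates would be needed.

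\end{document}
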